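# Symmetric Policies in Large Non-Convex Diffusion Teams with Strongly Convex Action Costs: Exact Optimality under Gradient Coupling and Exponential Near Optimality under Lipschitz Coupling

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider exchangeable teams of $N$ decision makers (DMs), each of which controls a nondegenerate diffusion and observes only its own state. The drift is bounded, affine in the DM's action, and Lipschitz in total variation in the empirical measure of the states. The cost couples the DMs weakly and is strongly convex in each single action. We assume no convexity in states or policies, no short horizon, and no uniqueness of the mean-field optimum. We prove three results. i) Suppose that the dynamics are decoupled, or coupled through the gradient of a $C^2_b$ pair potential. Then, for all $N$ above a threshold, every person-by-person optimal policy is symmetric, and the restriction to deterministic symmetric policies causes no loss. ii) For general Lipschitz coupling, this loss is exponentially small in $N$. iii) Suppose that the interaction is through the states only and is Lipschitz in the bounded-Lipschitz metric. Then asymptotically optimal symmetric policies converge strongly, along subsequences, to a deterministic symmetric policy that is globally optimal for the infinite population. Examples show that i) and ii) fail without strong convexity in the action, and also without noise.

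## 1 Introduction

In a stochastic team, several decision makers (DMs) with different information minimize one cost. When the model is invariant under relabeling of the DMs, a basic question is whether all of them may use the same policy. For convex teams, averaging over permutations shows that they may [SY21]. For non-convex teams, it can be strictly better to assign different roles to identical DMs [AM14, SSY24b]. Symmetry is then recovered in the mean-field (MF) limit; see [SSY23, SSY24b, BSSBY26] for discrete-time models.

Sanjari, Saldi and Yüksel [SSY24a] developed this theory for diffusions. For non-convex teams they obtain three conclusions (Theorems 5–7 there for decoupled dynamics, and Theorems 8–10 for coupled dynamics):

- The finite team has an exchangeable randomized optimal policy, which need not be symmetric.
- The infinite team has a symmetric, privately randomized optimal policy.
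- The latter is $\epsilon_N$-optimal for $N$ DMs, for some $\epsilon_N\to0$.

For coupled dynamics, the last two conclusions assume that an $N$-DM likelihood ratio tends to $1$ in $L^1$ (Assumption 6 there).

A related literature compares the $N$-DM value with the value of a McKean–Vlasov problem. Convergence was proved in [Lac17, DPT22], and rates were obtained in [CDJS23, DDJ24, CJMS23]. For Wasserstein-Lipschitz costs on the torus, Munoz [Mun26] showed that the optimal rate for the centralized value is $N^{-1/d}$ when $d\ge3$. The closest work on decentralized information is that of Jackson and Lacker [JL25]. For decoupled dynamics and smooth costs, they show without convexity that the decentralized value is within $O(1/N)$ of the MF value. Bounds on the loss from symmetry that pass through the MF value inherit these algebraic rates.

We compare the DMs directly with one another, and we find that the loss is much smaller and often zero. The dynamics are

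$$dX^i_t=\sigma_t(X^i_t)\Big\{\big[A_t(X^i_t)U^i_t+f_t(X^i_t,\mu^N_t)\big]dt+dW^i_t\Big\},\qquad \mu^N_t=\frac1N\sum_{p=1}^N\delta_{X^p_t},\tag{1}$$

and the expected cost is

$$J_N=\frac1N\,\mathbb E\int_0^Tc_t(X^{1:N}_t,U^{1:N}_t)\,dt.\tag{2}$$

DM$^i$ observes only the path of $X^i$. Since $f$ depends on $\mu^N$, the information structure is non-classical. The coefficients are bounded and measurable, the interaction is weak and Lipschitz, and $c$ is strongly convex in each single action (Assumptions 1 and 2). Our contributions are as follows.

1. For large $N$, Theorem 1 bounds the distance between the policies of any two DMs in an approximately person-by-person optimal profile.
2. For decoupled or gradient-coupled dynamics and all $N\ge N_0$, Theorem 2 shows that every person-by-person optimal profile is symmetric, and that symmetric deterministic policies achieve the optimal value. If the DMs interact only through their states, this value is attained. Thus the symmetry that [SSY24a] obtains at $N=\infty$ already holds for finite $N$, without randomization.
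3. For general Lipschitz coupling, Theorem 3 bounds the loss from symmetric deterministic policies by $Ce^{-\theta N}$.
4. For state interactions that are Lipschitz in the bounded-Lipschitz metric, Theorem 4 gives strong subsequential convergence to a deterministic symmetric optimal policy of the infinite team. No likelihood-ratio assumption is used.

Our hypotheses and those of [SSY24a] are not nested. We do not need continuity of the drift or the cost in the state. We do need Lipschitz dependence on the other DMs and strong convexity in a DM's own action. We also need a drift that is affine in that action and free of the other actions. To our knowledge, Theorems 1–3 are new even for decoupled dynamics. Existence of an MF optimum, as in Theorem 4, is a known type of result [Lac17], and we include it to complete the passage to the limit.

## 2 Exchangeable Teams with Coupled Dynamics

### 2.1 Teams $\mathcal P_N$ and $\mathcal P_\infty$

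The states lie in $\mathbb R^d$. The initial states are i.i.d. and independent of the independent Wiener processes $W^i$. Fix $L\ge1$ and $\kappa>0$, and write $\|\mu-\mu'\|_{\rm TV}=\sup_E|\mu(E)-\mu'(E)|$.

**Assumption 1.**

1. The action set $\mathbb U\subset\mathbb R^m$ is compact and convex, with $|u|\le L$ on $\mathbb U$.
2. The functions $\sigma,A,f$ are Borel and bounded by $L$. The matrix $\sigma$ is uniformly Lipschitz in $x$ and has a bounded inverse.
3. $|f_t(x,\mu)-f_t(x,\mu')|\le L\|\mu-\mu'\|_{\rm TV}$.

Since $\sigma^{-1}$ is bounded, the factor $\sigma$ in front of the drift in (1) is only a normalization.

Let $\Omega=C([0,T];\mathbb R^d)$, with canonical filtration $(\mathcal F_t)$. Let $\mathbb W$ be the law of the driftless equation with the given initial distribution. Then $B=\int\sigma^{-1}dX$ is a $\mathbb W$-Wiener process. A law on $\Omega$ *has drift* $\beta$ if its density with respect to $\mathbb W$ is the stochastic exponential $\mathcal E(\int\beta\cdot dB)_T$.

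**Definition 1 (Policies).** A policy is a predictable map $\gamma:[0,T]\times\Omega\to\mathbb U$. After identifying policies that agree a.e., the set $\Gamma$ of policies is complete for the metric

$$\mathsf d(\gamma,\gamma')=\mathbb E_{\mathbb W}\int_0^T|\gamma_t-\gamma'_t|\,dt .$$

For a profile $\gamma^{1:N}\in\Gamma^N$, equation (1) with $U^i_t=\gamma^i_t(X^i)$ has a unique weak solution by Girsanov's theorem. This defines $J_N(\gamma^{1:N})$. A *randomized policy* is any probability measure on $\Gamma^N$, and its cost is the average of $J_N$. Both common and private randomness are therefore allowed.

The team $\mathcal P_N$ minimizes $J_N$. Randomization does not lower its value. We write

$$J_N^\star=\inf_{\Gamma^N}J_N,\qquad J_N^{\rm sym}=\inf_{\gamma\in\Gamma}J_N(\gamma,\dots,\gamma).$$

The team $\mathcal P_\infty$ minimizes $J_\infty=\limsup_NJ_N$ over probability measures on $\Gamma^{\mathbb N}$, where $J_N$ is evaluated on the first $N$ components.

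**Definition 2.** A profile is *$\epsilon$-person-by-person optimal* if no single DM can lower $J_N$ by more than $\epsilon$ by changing its policy. For $\epsilon=0$ it is called person-by-person optimal.

### 2.2 Conditions on the Cost and the Coupling

**Assumption 2.** The cost $c$ is bounded, Borel, invariant under permutations of the pairs $(x^i,u^i)$, and $C^2$ in $u^{1:N}$. For $i\ne j$:

1. Changing $(x^j,u^j)$ changes $c_t$ by at most $L$.
2. $|\nabla_{u^i}c_t|\le L$ and $\kappa I\le\nabla^2_{u^i}c_t\le LI$.
3. $|\nabla_{u^i}\nabla_{u^j}c_t|\le L/N$, and changing $(x^j,u^j)$ changes $\nabla_{u^i}c_t$ and $\nabla^2_{u^i}c_t$ by at most $L/N$.

The main example is the following.

**Assumption 3.** We have $c_t=\sum_i\hat c_t(x^i,u^i,\frac1N\sum_p\delta_{x^p})$ for a Borel function $\hat c$ that is $C^2$ in $u$ and does not depend on $N$. The functions $\hat c,\nabla_u\hat c,\nabla_u^2\hat c$ are bounded and uniformly Lipschitz in the measure for total variation, and $\nabla_u^2\hat c\ge\kappa I$.

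Assumption 3 implies Assumption 2, after enlarging $L$ independently of $N$. Assumption 2 also allows interaction through actions. For instance, one may add $N\phi(\frac1N\sum_iu^i)$ for any $\phi\in C^2$, provided $N$ is large and $\kappa$ is halved.

Our exact results use one more condition.

**Assumption 4 (Decoupled or gradient-coupled dynamics).** There are a Borel function $f^0$ and a function $\Phi\in C^2(\mathbb R^{2d})$, bounded by $L$ together with its first two derivatives, such that

$$f_t(x,\mu)=f^0_t(x)+\sigma_t(x)^{\top}\int\nabla_1\Phi(x,y)\,\mu(dy).$$

The choice $\Phi=0$ gives decoupled dynamics. The choice $d=\sigma=1$ and $\Phi(x,y)=K\cos(x-y)$ gives the Kuramoto model, at any coupling strength $K$.

Below, the positive constants $C,\theta,N_0$ depend only on $(d,m,T,L,\kappa)$ unless stated otherwise, and $C_q$ depends also on $q$. They may change from line to line.

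## 3 Non-Convex Teams with Finitely Many DMs: Optimality and Near Optimality of Symmetric Policies

Assumptions 1 and 2 hold throughout this section, and $N\ge4$.

### 3.1 Reduction to a Team with Two DMs

We single out two DMs and average over the others, as in the cavity method [MPV87]. A DM is *frozen* at $x\in\Omega$ if its state equation is deleted and the deterministic path $x$ is used in its place, both in $\mu^N$ and in $c$. We denote the remaining states by $Y=(Y^k)$. The first lemma is proved in Appendix B.

**Lemma 1.** *Freeze any set of DMs at arbitrary paths, give the others arbitrary policies, and let $Q$ be the law of $Y$. The following hold for all $q\ge1$.*

*(i) If a measurable function $F(Y)$ changes by at most $1$ when one path $Y^k$ is changed, then $\|F-\mathbb E_QF\|_{L^q(Q)}\le C\sqrt{qN}$.*

*(ii) There are Borel functions $\bar f^k$, bounded by $L$ and independent of $q$, such that $\|f_t(Y^k_t,\mu^N_t)-\bar f^k_t(Y^k_t)\|_{L^q(Q)}\le C\sqrt{q/N}$ for all $t$.*

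Now fix $\gamma^{3:N}$ and an action $u_o\in\mathbb U$. Let $G(x,x')$ be the expected *total cost* $\mathbb E\int_0^Tc_t\,dt$ when DM$^1$ and DM$^2$ are frozen at $x$ and $x'$ and both use the action $u_o$. Our assumptions allow mixed differences of $c$ in two states to be of order one. The next lemma, proved in Appendix C, shows that they are small after averaging.

**Lemma 2.** *We have $G(x,x')=g_1(x)+g_2(x')+\tilde G(x,x')$, where $g_1,g_2$ are bounded, $|\tilde G|\le C$, and $\|\tilde G\|_{L^1(\mathbb W^2)}\le CN^{-1/4}$.*

The reason is that one noisy path cannot be told apart from the many others. A similar principle underlies privacy amplification by shuffling [FMT21].

Let $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ be the norm and inner product of $L^2[0,T]$. Consider a measurable function $r(x,x';\mathbf u)$ of two state paths and a pair of action paths $\mathbf u\in L^2([0,T];\mathbb U^2)$. We say that $r$ is *controlled by* $\eta(x,x')$ if there is a measurable $p_t(x,x';\mathbf u)$ such that, for $\mathbb W^2$-a.e. $(x,x')$ and all $t,\mathbf u,\tilde{\mathbf u}$,

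$$|r(\mathbf u)|\le\eta,\qquad |p_t(\mathbf u)|\le\eta,\qquad |r(\tilde{\mathbf u})-r(\mathbf u)-\langle p(\mathbf u),\tilde{\mathbf u}-\mathbf u\rangle|\le\eta\|\tilde{\mathbf u}-\mathbf u\|^2.\tag{3}$$

We measure $\eta$ by

$$\|\eta\|_*=\operatorname*{ess\,sup}_x\|\eta(x,\cdot)\|_{L^4(\mathbb W)}+\operatorname*{ess\,sup}_{x'}\|\eta(\cdot,x')\|_{L^4(\mathbb W)}.$$

A *single-DM problem* is a pair of Borel functions $\bar f_t(z)$ and $\ell_t(z,u)$, where $|\bar f|\le L$, and $\ell$ is bounded and $\kappa$-strongly convex in $u$. For such a pair, let $\nu^\gamma$ be the law with drift $A\gamma+\bar f$, and put

$$j(\gamma)=\int\!\!\int_0^T\ell_t(x_t,\gamma_t(x))\,dt\,\nu^\gamma(dx).$$

The following reduction is proved in Appendix D.

**Lemma 3.** *Let $\eta_0>0$. There are $N_0$ and $\theta$, depending also on $\eta_0$, with the following property. For $N\ge N_0$ and any $\gamma^{3:N}$, there are a single-DM problem and a function $r$, controlled by some $\eta$ with $\|\eta\|_*\le\eta_0$, such that*

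$$\mathcal J(\gamma,\gamma'):=j(\gamma)+j(\gamma')+\iint\big[G(x,x')+r(x,x';\gamma(x),\gamma'(x'))\big]\nu^\gamma(dx)\nu^{\gamma'}(dx')\tag{4}$$

*satisfies $|NJ_N(\gamma,\gamma',\gamma^{3:N})-\mathcal J(\gamma,\gamma')|\le C\delta_N$ for all $\gamma,\gamma'\in\Gamma$. Here $\delta_N=e^{-\theta N}$ in general, and $\delta_N=0$ under Assumption 4.*

The last lemma, proved in Appendix E, supplies a profitable deviation whenever two policies differ.

**Lemma 4.** *Fix a single-DM problem and $\gamma^+,\gamma^-\in\Gamma$. There are $\bar\gamma\in\Gamma$ and a number $D\ge\mathsf d(\gamma^+,\gamma^-)/C$ with the following properties.*

*(i) $\nu^{\bar\gamma}=\frac12(\nu^{\gamma^+}+\nu^{\gamma^-})$ and $j(\gamma^+)+j(\gamma^-)-2j(\bar\gamma)\ge\kappa D^2$.*

*(ii) If $\mathcal J$ has the form (4), with $G$ as in Lemma 2 and $r$ controlled by $\eta$, then*

$$\mathcal J(\gamma^+,\gamma^-)+\mathcal J(\gamma^-,\gamma^+)-\mathcal J(\bar\gamma,\gamma^+)-\mathcal J(\bar\gamma,\gamma^-)\ge\big(\kappa-C\|\eta\|_*-CN^{-1/16}\big)D^2.\tag{5}$$

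To construct $\bar\gamma$, we choose between $\gamma^+$ and $\gamma^-$ with a fair coin and then replace the action by its conditional mean given the state history. Because of the noise, this history never reveals the coin, so Jensen's inequality yields a strict gain. Every error term in (5) is a small multiple of that same gain. This is what leads to exact statements.

### 3.2 Symmetric Optimal Solutions for $\mathcal P_N$

The three theorems below are proved in Appendix F.

**Theorem 1.** *Let Assumptions 1 and 2 hold and let $N\ge N_0$. Every $\epsilon$-person-by-person optimal profile satisfies*

$$\max_{i,j}\mathsf d(\gamma^i,\gamma^j)^2\le C(N\epsilon+\delta_N),$$

*where $\delta_N=e^{-\theta N}$ in general, and $\delta_N=0$ under Assumption 4.*

**Theorem 2 (Exact optimality).** *Let Assumptions 1, 2 and 4 hold and let $N\ge N_0$.*

*(i) Every person-by-person optimal profile is symmetric. Every globally optimal randomized policy is concentrated on symmetric profiles.*

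*(ii) $J_N^{\rm sym}=J_N^\star$.*

*(iii) If Assumption 3 also holds, then $\mathcal P_N$ has a deterministic symmetric policy that is globally optimal among all randomized policies.*

**Theorem 3 (Exponential near optimality).** *Under Assumptions 1 and 2, for $N\ge N_0$,*

$$0\le J_N^{\rm sym}-J_N^\star\le Ce^{-\theta N}.$$

Theorem 2 does not assert uniqueness. It says that in each optimal solution all DMs use the same policy. Appendix A shows that $N_0$ must grow at least like $1/\kappa$, and that for $\kappa=0$ the loss can be at least of order $1/N$.

## 4 An MF Optimal Solution as a Strong Limit of Solutions for $\mathcal P_N$

Let $\mathsf{bl}(\mu,\mu')$ be the supremum of $\int\phi\,d(\mu-\mu')$ over $1$-Lipschitz functions with $|\phi|\le1$. Define

$$\varrho_N=N^{-1/2}+\sup_{t,\nu}\mathbb E_{\nu^{\otimes N}}\,\mathsf{bl}(\mu^N_t,\nu_t),$$

where $\nu$ ranges over the laws with drift bounded by $2L^2$. Their time marginals $\nu_t$ form a tight family. The test functions are totally bounded on each compact set, so $\varrho_N\to0$. The next theorem is proved in Appendix G.

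**Theorem 4.** *Let Assumptions 1 and 3 hold, and let $f$ and $\hat c$ be $L$-Lipschitz in the measure for $\mathsf{bl}$. Let $\gamma_N\in\Gamma$ satisfy $J_N(\gamma_N,\dots,\gamma_N)-J_N^\star\to0$. Then $(\gamma_N)$ is relatively compact in $(\Gamma,\mathsf d)$, and every limit point $\gamma_\infty$ has the following properties.*

*(i) $(\gamma_\infty,\gamma_\infty,\dots)$ is globally optimal for $\mathcal P_\infty$ among all randomized policies.*

*(ii) $J_N(\gamma_\infty,\dots,\gamma_\infty)\le J_N^\star+C\varrho_N$ for $N\ge N_0$.*

Such sequences exist by Theorem 3. Under Assumption 4, Theorem 2 lets us take each $\gamma_N$ exactly optimal. In that case the error in (ii) comes entirely from using $\gamma_\infty$ in place of $\gamma_N$, and none of it comes from symmetry.

## 5 Conclusion

For weakly interacting, control-affine diffusion teams with strongly convex action costs, nondegenerate noise removes the benefit of assigning roles in a large population. Symmetric deterministic policies lose nothing under decoupled or gradient-coupled dynamics. Under general Lipschitz coupling they lose at most an exponentially small amount. We do not know whether the loss is eventually zero without Assumption 4. Drifts that depend on the other DMs' actions are not covered.

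## Appendix A: Two Examples

Take $d=m=1$, $\mathbb U=[-1,1]$, $X_0^i=0$ and $N$ even, with $\operatorname{sgn}0=0$.

**Strong convexity is needed.** Let $dX^i=U^idt+dW^i$ and

$$c=\frac\kappa2\sum_i(u^i)^2+\frac1N\Big(\sum_i\operatorname{sgn}x^i\Big)^2,\qquad0\le\kappa\le1.$$

For $\kappa>0$, Assumptions 1–4 hold with an absolute constant $L$. Under a symmetric policy the signs are i.i.d. and a.s. nonzero for $t>0$, so $J_N\ge T/N$. This remains true under i.i.d. randomization.

Now let half of the DMs use $+1$ and half use $-1$. With $\phi_t=\mathbb E\operatorname{sgn}(t+W_t)$, the cost is $\frac{\kappa T}2+\frac1N\int_0^T(1-\phi_t^2)dt$. Hence

$$J_N^{\rm sym}-J_N^\star\ge\frac1N\int_0^T\phi_t^2\,dt-\frac{\kappa T}2.$$

**Noise is needed.** Let $dX^i=U^idt$, take $\kappa=1$, and subtract $\sum_i|\operatorname{sgn}x^i|$ from the cost above. Splitting the DMs equally between the constant actions $\pm\epsilon$ gives a cost that tends to $-T$ as $\epsilon\to0$. Every symmetric deterministic policy costs at least $0$. Every i.i.d. randomized policy costs at least $-T+T/N$, because $\mathbb E(\sum_i\operatorname{sgn}X^i_t)^2\ge N\,\mathbb P(X^1_t\ne0)$.

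## Appendix B: Preliminaries and Proof of Lemma 1

Stochastic integrals that depend on a parameter are taken in jointly measurable versions. We use three elementary facts.

First, let $M$ be a continuous martingale with $M_0=0$ and $\langle M\rangle_T\le C$. Then $\mathcal E(M)_t$ and its reciprocal are bounded in every $L^q$. The Burkholder–Davis–Gundy (BDG), Cauchy–Schwarz and Doob inequalities give

$$\|\mathcal E(M)_T-1\|_q\le C_q\|\langle M\rangle_T^{1/2}\|_{2q}.\tag{6}$$

Second, if $\nu$ has drift bounded by $C$ and $0\le\psi\le C$, then Cauchy–Schwarz gives

$$\int\psi\,d\nu\le C\Big(\int\psi\,d\mathbb W\Big)^{1/2},\qquad\int\psi\,d\mathbb W\le C\Big(\int\psi\,d\nu\Big)^{1/2}.\tag{7}$$

The same holds for products of two such laws.

Third, if $S=dQ_1/dQ_0$ and $b$ is any constant, then

$$\mathbb E_{Q_1}F_1-\mathbb E_{Q_0}F_0=\mathbb E_{Q_0}\big[S(F_1-F_0)+(S-1)(F_0-b)\big].\tag{8}$$

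Suppose that $Q_0,Q_1$ are laws of $Y$ for systems that differ in at most two frozen paths. Each drift then differs by at most $2L/N$, so $S$ is the exponential of a martingale with quadratic variation at most $C/N$. By (6),

$$\|S-1\|_{L^q(Q_0)}\le C_qN^{-1/2}.\tag{9}$$

**Proof of Lemma 1.** We compare $Q$ with its independent projection in the sense of Lacker [Lac23], constructed as in [Lac18]. The comparison uses a time-dependent exponent, as in Gross's proof of hypercontractivity [Gro75].

*Step 1.* Let $\nu=(\nu^k)$ be laws on $\Omega$. Define $\bar f^k_t(y)$ as the mean of $f_t(y,\mu^N_t)$ when $Y^k_t=y$ and the other $Y^l$ are independent with laws $\nu^l$. Let $\Theta(\nu)^k$ be the law with drift $A\gamma^k+\bar f^k$.

Write $|\nu-\nu'|_t$ for the maximum over $k$ of the total variation distances on $\mathcal F_t$. Changing one factor at a time shows that $\bar f^k_t$ changes by at most $L|\nu-\nu'|_t$. Pinsker's inequality then gives

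$$|\Theta(\nu)-\Theta(\nu')|_t^2\le C\int_0^t|\nu-\nu'|_s^2\,ds.$$

An iterate of $\Theta$ is therefore a contraction. Let $\nu$ be the fixed point of $\Theta$, and put $P_0=\bigotimes_k\nu^k$.

Set $h^k_t=f_t(Y^k_t,\mu_t^N)-\bar f^k_t(Y^k_t)$. Under $P_0$ and given $Y^k$, this is a centered function of independent variables with differences at most $L/N$. By McDiarmid's inequality, $\mathbb E_0\exp(aN|h^k_t|^2)\le2$ for some $a=a(d,L)>0$. By convexity, $\chi_t=\sum_k|h^k_t|^2$ satisfies $\mathbb E_0e^{a\chi_t}\le2$.

*Step 2.* Let $Z_t$ be the density of $Q$ with respect to $P_0$ up to time $t$. Let $p(t)$ solve $p'=-p^2(p-1)/(2a)$ with $p(0)=2$, so that $p(T)>1$. Put $y(t)=\mathbb E_0Z_t^{p(t)}$. For fixed $N$ all moments of $Z$ are finite, and Itô's formula gives

$$y'=p'\,\mathbb E_0[Z^p\log Z]+\tfrac12p(p-1)\,\mathbb E_0[Z^p\chi].$$

The entropy inequality for the density $Z^p/y$ gives

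$$a\,\mathbb E_0[Z^p\chi]\le p\,\mathbb E_0[Z^p\log Z]+y\log(2/y).$$

Thus $y'\le\frac{p(p-1)}{2a}\,y\log(2/y)$. Since $y(0)=1$, we get $y\le2$.

By Hölder's inequality, $Q(E)\le2P_0(E)^{1-1/p(T)}$ for every event $E$. Under $P_0$, the variables $N^{-1/2}(F-\mathbb E_0F)$ and $N^{1/2}h^k_t$ have sub-Gaussian tails by McDiarmid's inequality. They therefore have sub-Gaussian tails under $Q$, with uniform constants. Both claims follow. ∎

## Appendix C: Proof of Lemma 2

Let $o$ be the zero path. Subscripts on $Q$ list the frozen paths. Fix $x$ and put

$$a(x')=G(x,x')-G(o,x').$$

For $k\ge3$, define $a^k(x',y)$ in the same way, but with DM$^k$ also frozen, at the path $y$ and with action $u_o$. By exchangeability,

$$a^k(x',y)=a^k(y,x').\tag{10}$$

*Step 1.* Fix $x'$, let $Q=Q_{o,x'}$, and take all norms under $Q$. Let $S=dQ_{x,x'}/dQ$. Let $F_x$ and $F_o$ be the total costs with DM$^1$ frozen at $x$ and at $o$, and let $b=\mathbb E_QF_o$. By (8), $a(x')=\mathbb E_QH$, where

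$$H=S(F_x-F_o)+(S-1)(F_o-b).$$

We have $|F_x-F_o|\le LT$. The action of DM$^k$ depends only on $Y^k$, so Lemma 1(i) gives $\|F_o-b\|_4\le C\sqrt N$. By (9), $\|H\|_2\le C$, and so $|a|\le C$. The same argument with three frozen DMs gives $|a^k|\le C$.

*Step 2.* The density $S$ is a product over $k\ge3$ of stochastic exponentials with integrands bounded by $L/N$. Let $S^k$ be this product with the $k$-th factor removed. Let $F_x^k,F_o^k$ be the total costs with the action of DM$^k$ replaced by $u_o$. Define $H^k$ from $S^k,F^k_x,F^k_o$ and the same $b$. By (8),

$$a^k(x',y)=\mathbb E_{Q_{o,x',y}}\big[H^k|_{Y^k=y}\big].$$

We also have

$$H-H^k=(S-S^k)(F_x-b)+S^k\big[(F_x-F_o)-(F^k_x-F^k_o)\big]+(S^k-1)(F_o-F^k_o).$$

By (6), $\|S-S^k\|_4\le C/N$ and $\|S^k-1\|_2\le CN^{-1/2}$. The square bracket is at most $C/N$ in absolute value by Assumption 2(3), and $|F_o-F_o^k|\le LT$. Hence $\|H-H^k\|_2\le CN^{-1/2}$.

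Let $\nu^k$ have drift $A\gamma^k+\bar f^k$, with $\bar f^k$ from Lemma 1(ii) applied to $Q$. The measure $\nu^k(dy)Q_{o,x',y}$ differs from $Q$ only in the drift of $Y^k$. Its density $Z^k$ with respect to $Q$ satisfies $\|Z^k-1\|_2\le CN^{-1/2}$, by (6) and Lemma 1(ii). With $\phi^k(y)=\operatorname{sgn}(a^k(x',y)-a(x'))$, we obtain

$$\begin{aligned}\int|a^k(x',y)-a(x')|\,\nu^k(dy)&=\mathbb E_Q\big[Z^k\phi^k(Y^k)(H^k-a(x'))\big]\\&\le\operatorname{Cov}_Q(\phi^k(Y^k),H)+CN^{-1/2}.\end{aligned}$$

By Lemma 1(i), the average of the $\phi^k(Y^k)$ has variance at most $C/N$. The average over $k$ of the left side is therefore at most $CN^{-1/2}$. By (7) and Jensen's inequality,

$$\frac1{N-2}\sum_{k\ge3}\int|a^k(x',y)-a(x')|\,\mathbb W(dy)\le CN^{-1/4}.\tag{11}$$

*Step 3.* By (10),

$$|a(x')-a(y)|\le|a(x')-a^k(x',y)|+|a^k(y,x')-a(y)|.$$

Integrate against $\mathbb W^2$, average over $k$, and use (11). This gives $\iint|a(x')-a(y)|\,d\mathbb W^2\le CN^{-1/4}$, uniformly in $x$. The lemma follows with $g_1(x)=\int a\,d\mathbb W$, $g_2(x')=G(o,x')$ and $\tilde G(x,x')=a(x')-g_1(x)$. ∎

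## Appendix D: Proof of Lemma 3

*Step 1: An exact decomposition.* Let $Q=Q_{o,o}$ and $S=dQ_{x,x'}/dQ$. For $z,z'\in\mathbb R^d$ put

$$\mu_t^{z,z'}=\frac1N\Big(\delta_z+\delta_{z'}+\sum_{k\ge3}\delta_{Y^k_t}\Big),\qquad\bar f_t(z)=\mathbb E_Qf_t(z,\mu^{z,0}_t).$$

Let $h_t\in\mathbb R^{2d}$ have the two components $f_t(z,\mu_t^{x_t,x'_t})-\bar f_t(z)$, for $z=x_t$ and $z=x'_t$. By Lemma 1(i), for all $t,x,x'$ and $q\ge1$,

$$|h_t|\le C,\qquad\|h_t\|_{L^q(Q)}\le\epsilon_q:=C\sqrt{q/N}.\tag{12}$$

Under $\mathbb W^2\otimes Q$, define $M_t=\int_0^th_s\cdot d\mathbf B_s$, where $\mathbf B=(B(x),B(x'))$, and write $M=M_T$. For $\mathbf u=(u,u')$, let $\beta_t(\mathbf u)$ have the components $A_t(x_t)u_t+\bar f_t(x_t)$ and $A_t(x'_t)u'_t+\bar f_t(x'_t)$. Set

$$R(\mathbf u)=\exp\big(M-\langle h,\beta(\mathbf u)+\tfrac12h\rangle\big).$$

By Girsanov's theorem, the law of all states under $(\gamma,\gamma',\gamma^{3:N})$ has density $R(\gamma(x),\gamma'(x'))\,S$ with respect to $\nu^\gamma\otimes\nu^{\gamma'}\otimes Q$. Moreover, for $Q$-a.e. $Y$, the factor $R$ integrates to $1$ against $\nu^\gamma\otimes\nu^{\gamma'}$.

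Let $F(Y)$ be the total cost when DM$^1$ and DM$^2$ have path $o$ and action $u_o$. Let $F+K(\mathbf u)$ be the total cost when they have paths $x,x'$ and actions $\mathbf u$. Put

$$H(\mathbf u)=SK(\mathbf u)+(S-1)(F-\mathbb E_QF).$$

Since $R\cdot(F-\mathbb E_QF)$ has mean zero,

$$NJ_N=\mathbb E_QF+\iint\mathbb E_Q[RH]\,d\nu^\gamma d\nu^{\gamma'}.\tag{13}$$

Let $\mathbf u_o=(u_o,u_o)$. By (8), $\mathbb E_QF+\mathbb E_QH(\mathbf u_o)=G(x,x')$.

Displaying only the arguments of the first two DMs, define

$$k_t(z,u)=c_t\big((z,u),(0,u_o)\big)-c_t\big((z,u_o),(0,u_o)\big),\qquad\ell_t=\mathbb E_Qk_t.$$

Then $(\bar f,\ell)$ is a single-DM problem. Define $K'$ by

$$K(\mathbf u)-K(\mathbf u_o)=\int_0^T\big[k_t(x_t,u_t)+k_t(x'_t,u'_t)\big]dt+K'(\mathbf u).$$

Now (13) says that $NJ_N$ equals (4) exactly, with

$$r=\mathbb E_Q[(R-1)H]+\mathbb E_Q\big[(S-1)(K(\mathbf u)-K(\mathbf u_o))\big]+\mathbb E_QK'.\tag{14}$$

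*Step 2: Control of $r$.* The integrand of $K'$ vanishes at $\mathbf u_o$. Its gradient and Hessian in the actions are bounded by $C/N$, by Assumption 2(3) and exchangeability. The integrand of $K$ and its first two derivatives are bounded by $C$. By (9), the last two terms of (14) are controlled by $CN^{-1/2}$.

For the first term, the following bounds hold uniformly in $\mathbf u$. Each applies to the function, to its gradient at time $t$, and to the operator norm of its second derivative on $L^2[0,T]$.

- For $H$, the bound is $C(S+|S-1||F-\mathbb E_QF|)$. Its $L^2(Q)$ norm is at most $C$, by (9) and Lemma 1(i).
- For $R-1$, the bound is $C(|e^M-1|+|h_t|+\|h\|)$. Indeed, $M$ does not depend on $\mathbf u$, the function $\beta$ is affine in $\mathbf u$, and $h$ is bounded.

Put $\Lambda(x,x')=\|e^M-1\|_{L^2(Q)}$. The product rule, Taylor's formula, Cauchy–Schwarz and (12) show that

$$r\text{ is controlled by }C(\Lambda+N^{-1/2}).\tag{15}$$

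*Step 3: Gradient coupling.* Suppose Assumption 4 holds. We remove the stochastic integral by integration by parts, as in robust filtering [Cla78]. Write $I(z,y)=\int_0^T\nabla_1\Phi(z_t,y_t)\cdot dz_t$. The stochastic Fubini theorem gives

$$NM=(I_x-\mathbb E_QI_x)+(I_{x'}-\mathbb E_QI_{x'})+I_0,$$

where

$$I_z=\sum_{k\ge3}I(z,Y^k),\qquad I_0=I(x,x')+I(x',x)-I(x,o)-I(x',o).$$

For two distinct coordinate processes $z,y$, Itô's formula reads

$$\begin{aligned}I(z,y)={}&\Phi(z_T,y_T)-\Phi(z_0,y_0)-\int_0^T\nabla_2\Phi\cdot dy_t\\&-\frac12\int_0^T\operatorname{Tr}\big[\sigma\sigma^\top(z_t)\nabla_1^2\Phi+\sigma\sigma^\top(y_t)\nabla^2_2\Phi\big]dt.\end{aligned}\tag{16}$$

Take $y=Y^k$, insert its dynamics under $Q$, and sum over $k$. For fixed $z$, this writes $I_z$ as the sum of two terms. One is a $Q$-martingale with quadratic variation at most $CN$. The other is a function of $Y$ with differences at most $C$: changing $Y^l$ changes the $l$-th summand by at most $C$ and every other summand by at most $C/N$. By Lemma 1(i) and the exponential martingale inequality,

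$$\|I_z-\mathbb E_QI_z\|_{L^q(Q)}\le C\sqrt{qN}\qquad\text{for a.e. }z.$$

The terms $I(x,o)$ and $I(x',o)$ are bounded, again by Itô's formula. For fixed $x$, (16) shows that $I_0$ is a bounded variable plus an Itô integral in $x'$ with bounded integrand. Hence, for a.e. $x$, the norm of $M$ in $L^q(\mathbb W(dx')\otimes Q)$ is at most $C\sqrt{q/N}$ for all $q\ge1$.

Expanding the exponential gives $\|\Lambda(x,\cdot)\|_{L^4(\mathbb W)}\le CN^{-1/2}$. The same argument applies with $x$ and $x'$ exchanged, so $\|\Lambda\|_*\le CN^{-1/2}$. By (15), the lemma holds with $\delta_N=0$.

*Step 4: General coupling.* We use a moment bound for $L^q$-valued martingales, of the type studied in [Pin94]. For even $q\ge2$, let $y_t=\mathbb E_QM_t^q$. Under $\mathbb W^2$,

$$dy_t=q\,\mathbb E_Q[M_t^{q-1}h_t]\cdot d\mathbf B_t+\tfrac12q(q-1)\,\mathbb E_Q[M_t^{q-2}|h_t|^2]\,dt.$$

By Hölder's inequality and (12), the two $Q$-expectations are bounded by $\epsilon_qy_t^{1-1/q}$ and $\epsilon_q^2y_t^{1-2/q}$. For an integer $n\ge2$, Itô's formula and Jensen's inequality yield

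$$\frac d{dt}\mathbb Ey_t^n\le\frac{nq(nq-1)}2\,\epsilon_q^2\,(\mathbb Ey_t^n)^{1-2/(nq)}.$$

Integrating this inequality gives

$$\|y_T\|_{L^n(\mathbb W^2)}\le(nqT\epsilon_q^2)^{q/2}\le(Cq)^q(n/N)^{q/2}.$$

We have $(e^M-1)^2\le2\cosh(2M)-2$ and $q^q\le e^qq!$. Therefore, for $2\le n\le N/C$,

$$\|\Lambda^2\|_{L^n(\mathbb W^2)}\le2\sum_{q=2,4,\dots}\frac{(2Cq)^q}{q!}\Big(\frac nN\Big)^{q/2}\le C\,\frac nN.$$

In particular, $\|\Lambda\|_{L^4(\mathbb W^2)}\le C$. Given $\lambda>0$, take $n=\lfloor\theta'N\rfloor$ with $\theta'=\theta'(\lambda)$ small. Markov's inequality then gives $\mathbb W^2(\Lambda>\lambda)\le e^{-n}$.

Replace $r$ by $r\mathbf 1_{\{\Lambda\le\lambda\}}$. The indicator does not depend on $\mathbf u$, so the new function is controlled by the constant $C(\lambda+N^{-1/2})$. This constant is at most $\eta_0/2$ for small $\lambda$ and large $N$. The density of $\nu^\gamma\otimes\nu^{\gamma'}$ is bounded in $L^2(\mathbb W^2)$, so the replacement changes (4) by at most

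$$C\|(1+\Lambda)\mathbf 1_{\{\Lambda>\lambda\}}\|_{L^2(\mathbb W^2)}\le Ce^{-n/4}.$$

This proves the lemma with $\theta=\theta'/4$. ∎

## Appendix E: Proof of Lemma 4

*Part (i).* Let $s$ be a fair random sign. Given $s=\pm1$, let $X$ have law $\nu^{\gamma^\pm}$ and let $U=\gamma^\pm(X)$. Let $\rho^\pm_t$ be the density processes of $\nu^{\gamma^\pm}$ with respect to $\mathbb W$, and let $\bar\rho$ be their average. Define

$$w_t=\mathbb E[s\mid\mathcal F_t]=\frac{\rho^+_t-\rho^-_t}{\rho^+_t+\rho^-_t},\qquad v_t=1-w_t^2,\qquad\Delta=\frac{\gamma^+-\gamma^-}2,$$

and

$$\bar\gamma=\frac{\gamma^++\gamma^-}2+w\Delta.$$

Taking a predictable version of $w$, we have $\bar\gamma\in\Gamma$, because $\mathbb U$ is convex.

Adding the equations for $\rho^\pm$ gives $d\bar\rho=\bar\rho\,(A\bar\gamma+\bar f)\cdot dB$. So the law $\bar\nu$ of $X$ is $\nu^{\bar\gamma}$. This is the classical innovations representation [LS01]. Put

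$$V=U-\bar\gamma(X)=(s-w)\Delta,\qquad D^2=\mathbb E\|V\|^2=\mathbb E\int_0^Tv_t|\Delta_t|^2dt.$$

Since $\mathbb E[V_t\mid\mathcal F_t]=0$, strong convexity gives $j(\gamma^+)+j(\gamma^-)-2j(\bar\gamma)\ge\kappa D^2$.

Finally, $1/(v\bar\rho)=\frac12(1/\rho^++1/\rho^-)$ has bounded $\mathbb W$-mean. By Cauchy–Schwarz,

$$\mathsf d(\gamma^+,\gamma^-)\le2D\Big(\mathbb E_{\mathbb W}\int_0^T\frac{dt}{v_t\bar\rho_t}\Big)^{1/2}\le CD.$$

*Part (ii).* We first prove

$$\mathbb Ew_T^2\le CD^2,\qquad\mathbb E\int_0^T|w_T-w_t|\,|\Delta_t|\,dt\le CD^2.\tag{17}$$

We have $w_0=0$ and $dw=vA\Delta\cdot d\bar W$, where $\bar W$ is the Wiener process under $\bar\nu$. This gives the first bound.

Each of $1\pm w$ is a stochastic exponential with bounded integrand. Since $v\le2(1\pm w)$, Doob's inequality gives

$$\mathbb E\Big[\sup_{\tau\ge t}v_\tau\,\Big|\,\mathcal F_t\Big]\le C(1-|w_t|)\le Cv_t.$$

The conditional BDG and Cauchy–Schwarz inequalities then yield

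$$\mathbb E\big[|w_T-w_t|\,\big|\,\mathcal F_t\big]\le C\sqrt{v_t}\;\mathbb E\Big[\int_t^Tv_\tau|\Delta_\tau|^2d\tau\,\Big|\,\mathcal F_t\Big]^{1/2}.$$

Multiply by $|\Delta_t|$, integrate, and apply Cauchy–Schwarz again. This proves the second bound in (17).

Let primes denote an independent copy of $(s,X)$ and of the derived processes. The terms $j$ contribute at least $\kappa D^2$ to the left side of (5). With $\Psi=G+r$, the remaining contribution is twice

$$\mathbb E\big[(1-ss')\Psi(X,X';U,U')-\Psi(X,X';\bar\gamma(X),U')\big].\tag{18}$$

For $G$, expression (18) equals $-\mathbb E[w_Tw_T'\tilde G]$, since the additive part cancels. By Lemma 2 and (7), $\|\tilde G\|_{L^2(\bar\nu^2)}\le CN^{-1/16}$. By independence and (17), this term is at most $CN^{-1/16}D^2$ in absolute value.

For $r$, note that almost every section of $\eta$, in either variable, has $L^2(\bar\nu)$ norm at most $\eta_*:=C\|\eta\|_*$. Expand $r$ by (3) at $(\bar\gamma(X),\bar\gamma(X'))$. Denote its value there by $r_0$ and its gradient by $(p,p')$. These depend only on $(X,X')$. The Taylor remainders contribute at most

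$$3\,\mathbb E\big[\eta(\|V\|^2+\|V'\|^2)\big]\le6\eta_*D^2.$$

What is left of (18) is

$$\mathbb E\langle p,V\rangle-\mathbb E\big[ss'(r_0+\langle p,V\rangle+\langle p',V'\rangle)\big].$$

Given $(X,X')$, the signs are independent with means $w_T$ and $w'_T$. By (17),

$$\begin{aligned}|\mathbb E\langle p,V\rangle|&\le\eta_*\,\mathbb E\int_0^T|w_T-w_t||\Delta_t|\,dt\le C\eta_*D^2,\\|\mathbb E[ss'r_0]|&\le\mathbb E\big[\eta\,|w_Tw'_T|\big]\le C\eta_*D^2,\\|\mathbb E[ss'\langle p,V\rangle]|&\le\sqrt T\,\mathbb E\big[\eta\,|w'_T|\,\|V\|\big]\le C\eta_*D^2.\end{aligned}$$

The term with $p'$ is bounded in the same way. This proves (5). ∎

## Appendix F: Proofs of Theorems 1–3

**Proof of Theorem 1.** By exchangeability, it suffices to treat the pair $(1,2)$. Choose $\eta_0$, and then $N_0$, so that Lemma 3 applies and the bracket in (5) is at least $\kappa/2$.

Apply Lemma 4 with $\gamma^+=\gamma^1$ and $\gamma^-=\gamma^2$. Since $J_N$ is invariant under permutations of the policies, and suppressing $\gamma^{3:N}$, we get

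$$\frac\kappa2D^2\le N\big[J_N(\gamma^1,\gamma^2)-J_N(\bar\gamma,\gamma^2)\big]+N\big[J_N(\gamma^1,\gamma^2)-J_N(\gamma^1,\bar\gamma)\big]+C\delta_N.$$

Each square bracket is at most $\epsilon$, and $\mathsf d(\gamma^1,\gamma^2)\le CD$. ∎

**Proof of Theorem 2(i), (ii) and Theorem 3.** Theorem 1 with $\epsilon=\delta_N=0$ gives the first claim of Theorem 2(i). The second follows because an optimal randomized policy is concentrated on optimal profiles.

Next we show that

$$|J_N(\gamma^{1:N})-J_N(\tilde\gamma^{1:N})|\le C\sum_i\mathsf d(\gamma^i,\tilde\gamma^i)^{1/4}.\tag{19}$$

It suffices to change one policy $\gamma^i$. Let $a$ be the mean of $\int_0^T|\gamma^i_t-\tilde\gamma^i_t|dt$ under the first profile. The law of the states has an $L^2$-bounded density with respect to the law in which the $i$-th drift is removed. Under the latter, $X^i$ has law $\mathbb W$. Hence $a\le C\mathsf d(\gamma^i,\tilde\gamma^i)^{1/2}$.

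Changing the action inside the cost contributes at most $Ca$. Changing the law contributes at most $C\sqrt a$ by Pinsker's inequality, since $\frac1N\int c_t\,dt$ has oscillation at most $LT$. This proves (19).

Take a profile whose cost is at most $J_N^\star+\epsilon$. By Theorem 1 and (19),

$$J_N(\gamma^1,\dots,\gamma^1)\le J_N^\star+\epsilon+CN(N\epsilon+\delta_N)^{1/8}.$$

Let $\epsilon\to0$ with $N$ fixed. This gives Theorem 2(ii) and, after decreasing $\theta$, Theorem 3. ∎

**Proof of Theorem 2(iii).** Fix $N$. By part (ii), there are $\gamma_n$ with $J_N(\gamma_n,\dots,\gamma_n)\to J_N^\star$. We show that a subsequence is Cauchy.

Let $\mathcal R$ be the compact metric space of measures on $[0,T]\times\mathbb U$ whose first marginal is Lebesgue measure. If $\phi$ is bounded, measurable in $t$ and continuous in $u$, then $q\mapsto\int\phi\,dq$ is continuous on $\mathcal R$.

Let $\pi_n$ be the law of $(X,dt\,\delta_{\gamma_{n,t}(X)})$ when $X$ has drift $A\gamma_n$. Write $f^i_t=f_t(x^i_t,\mu^N_t)$. By Girsanov's theorem,

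$$J_N(\gamma_{n_1},\dots,\gamma_{n_N})=\int\Xi\,d\pi_{n_1}\cdots d\pi_{n_N},$$

where

$$\Xi=\exp\Big(\sum_i\int f^i\cdot dB^i-\sum_i\int f^i_t\cdot\big(A_t(x^i_t)u+\tfrac12f^i_t\big)\,dq^i\Big)\;\frac1N\sum_i\int\hat c_t(x^i_t,u,\mu^N_t)\,dq^i.$$

The function $\Xi$ belongs to $L^2(\mathbb W^N;C(\mathcal R^N))$. The measures $\pi_{n_1}\otimes\cdots\otimes\pi_{n_N}$ are uniformly bounded functionals on this space, because the state densities are bounded in $L^2$. Products $\prod_i\phi_i(x^i)\psi_i(q^i)$, with factors from countable dense subsets of $L^2(\mathbb W)$ and $C(\mathcal R)$, span a dense subspace.

Pass to a subsequence along which $\int\phi\psi\,d\pi_n$ converges for all such factors. Then $J_N(\gamma_{n_1},\dots,\gamma_{n_N})$ has a limit as $\min_in_i\to\infty$. Taking equal indices shows that this limit is $J^\star_N$.

Thus the cost of $(\gamma_n,\gamma_{n'},\gamma_n,\dots,\gamma_n)$ tends to $J_N^\star$ as $n,n'\to\infty$. Theorem 1 gives $\mathsf d(\gamma_n,\gamma_{n'})\to0$. By completeness and (19), the limit policy, used by all DMs, is optimal. ∎

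## Appendix G: Proof of Theorem 4

Let $\boldsymbol\mu=(\mu_t)$ be a continuous flow of probability measures. Consider the single-DM problem with $\bar f_t=f_t(\cdot,\mu_t)$ and $\ell_t=\hat c_t(\cdot,\cdot,\mu_t)$. Denote its law by $\nu^{\gamma,\boldsymbol\mu}$ and its cost by $j(\gamma,\boldsymbol\mu)$. Put

$$\mathsf e(\gamma,\boldsymbol\mu)^2=\int_0^T\mathsf{bl}(\nu^{\gamma,\boldsymbol\mu}_t,\mu_t)^2dt.$$

*Step 1.* We claim that

$$|J_N(\gamma,\dots,\gamma)-j(\gamma,\boldsymbol\mu)|\le C\big(\varrho_N+\mathsf e(\gamma,\boldsymbol\mu)\big).\tag{20}$$

Write $\nu=\nu^{\gamma,\boldsymbol\mu}$ and let $P$ be the law of the $N$ states. Let $NH_t$ be the relative entropy of $P$ with respect to $\nu^{\otimes N}$ up to time $t$, and put $b_t=\mathsf{bl}(\mu^N_t,\nu_t)$. Girsanov's theorem gives

$$H_t\le C\int_0^t\mathbb E_Pb_s^2\,ds+C\mathsf e^2.$$

The function $b_t$ has differences at most $2/N$. McDiarmid's inequality and the entropy inequality give $\mathbb E_Pb_t^2\le C(H_t+\varrho_N^2)$. By Gronwall's lemma, $H_T$ and $\sup_t\mathbb E_Pb_t^2$ are both at most $C(\varrho_N^2+\mathsf e^2)$.

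Replacing $\mu^N_t$ by $\mu_t$ in the cost therefore changes it by at most $C(\varrho_N+\mathsf e)$. By superadditivity of relative entropy and Pinsker's inequality, the law of $X^1$ is within $\sqrt{H_T}$ of $\nu$ in total variation. This proves (20).

*Step 2.* The contraction argument of Appendix B gives, for each $\gamma$, a flow $\boldsymbol\mu^\gamma$ with $\mathsf e(\gamma,\boldsymbol\mu^\gamma)=0$. Put $\mathsf j(\gamma)=j(\gamma,\boldsymbol\mu^\gamma)$ and $\mathsf j^\star=\inf_\Gamma\mathsf j$. By (20) and Theorem 3,

$$|J_N(\gamma,\dots,\gamma)-\mathsf j(\gamma)|\le C\varrho_N,\qquad|J_N^\star-\mathsf j^\star|\le C\varrho_N.\tag{21}$$

Every randomized policy for $\mathcal P_\infty$ costs at least $\lim_NJ_N^\star=\mathsf j^\star$. So any minimizer of $\mathsf j$ satisfies (i) and (ii). Also, $\mathsf j(\gamma_N)\to\mathsf j^\star$. Letting $N\to\infty$ in (20) gives

$$|\mathsf j(\gamma)-j(\gamma,\boldsymbol\mu)|\le C\,\mathsf e(\gamma,\boldsymbol\mu).\tag{22}$$

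*Step 3.* The laws $\nu^{\gamma_N,\boldsymbol\mu^{\gamma_N}}$ are tight, since the coefficients are bounded. Any subsequence therefore has a further subsequence along which $\mu^{\gamma_N}_t\to\mu_t$ for all $t$, for some continuous flow $\boldsymbol\mu$. Along it, Pinsker's inequality gives $\mathsf e(\gamma_N,\boldsymbol\mu)\to0$. By (22), $j(\gamma_N,\boldsymbol\mu)\to\mathsf j^\star$.

Apply Lemma 4(i) to $\gamma_N$ and $\gamma_{N'}$, in the single-DM problem given by $\boldsymbol\mu$. The law under $\bar\gamma$ is the average of their laws, so $\mathsf e(\bar\gamma,\boldsymbol\mu)\to0$ as $N,N'\to\infty$. By (22),

$$\mathsf j^\star\le j(\bar\gamma,\boldsymbol\mu)+o(1)\le\mathsf j^\star-\mathsf d(\gamma_N,\gamma_{N'})^2/C+o(1).$$

The subsequence is thus Cauchy. Let $\gamma_\infty$ be its limit. By (7) and Pinsker's inequality, $j(\cdot,\boldsymbol\mu)$ and $\mathsf e(\cdot,\boldsymbol\mu)$ are continuous for $\mathsf d$. Hence (22) gives $\mathsf j(\gamma_\infty)=\mathsf j^\star$, and Step 2 completes the proof. ∎
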